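\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Dm}{\lozenge}
\newcommand{\Bx}{\square}
\newcommand{\clk}{\mathrm{clk}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Valid}{\mathrm{Valid}}

\title{The Complexity of Pre-Chosen Stop Times in Stochastic Differential Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Pre-Chosen Stop Times}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Roberts, Kopylov and Nogin obtain a measurable semantics for Stochastic Differential Dynamic Logic by letting evolutions stop only at times from a countable set. A formula is valid if it holds for all sufficiently large such sets. We determine what this definition costs. We consider formulas made of a string of modalities, each running one clock, and a polynomial postcondition that may have free real variables. With real stop times, their validity is decidable. With pre-chosen stop times, we classify every pattern of modalities. Validity is decidable if no diamond precedes a box, $\Sigma^1_2$-complete if $\Dm\Bx\Dm$ or $\Dm\Dm\Bx\Bx$ occurs as a subsequence, and $\Pi^1_1$-complete in all other cases. When one random assignment is put in front of such formulas, the best valid lower bounds on their probabilities are exactly the left-$\Sigma^1_2$ reals in $[0,1]$.

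\keywords{Stochastic reasoning \and Dynamic logic \and Hybrid systems \and Analytical hierarchy \and Prefix classes}
\end{abstract}

\section{Introduction}

Deductive verification of hybrid systems rests on a decidable base. Once loops have been replaced by invariants and differential equations by polynomial solutions, what remains is real arithmetic. The usual incompleteness arguments for dynamic logics accordingly need iteration or oscillating dynamics~\cite{HKT00,Pla08}. A formula whose programs only let time pass can be handed to a decision procedure.

Stochastic Differential Dynamic Logic (sDL) was introduced by Platzer~\cite{Pla11} for systems with continuous noise. Roberts, Kopylov and Nogin~\cite{RKN21} observed that its modalities take suprema over uncountably many times, which need not preserve measurability. In their semantics, an interpretation supplies a countable set of stop times. To restore the lost nondeterminism, they call a formula valid if there is a countable set $T$ such that the formula holds under every countable $T'\supseteq T$.

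In this work we ask whether the decidable base survives this definition. Given a true statement about clocks, can one tell whether some set of stop times validates it? We answer this for every pattern of boxes and diamonds, allowing polynomial postconditions with free real variables (Theorem~\ref{thm:main}). The problem is decidable for the patterns $\Bx^*\Dm^*$ and for no others. One diamond followed by one box is already $\Pi^1_1$-complete. The patterns $\Dm\Bx\Dm$ and $\Dm\Dm\Bx\Bx$ are $\Sigma^1_2$-complete, and they are the only minimal such patterns. No loops, noise, uninterpreted symbols or definite descriptions are involved. We also determine which numbers are optimal probability bounds when these formulas are preceded by one random assignment (Theorem~\ref{thm:prob}).

The closest work on restricting time in a stochastic logic is by Ikeda, Yamagata and Kihara~\cite{IYK23}. They show that the probability of a nested Metric Temporal Logic formula on the grids $\N/n$ need not converge to its probability in continuous time. We know of no earlier complexity result for the validity notion of~\cite{RKN21}. In model theory, a validating set $T$ is a countable version of a \emph{core} in the sense of Sankaran, Adsul and Chakraborty~\cite{SAC13}. They characterize the sentences all of whose models have finite cores, while our question concerns one structure, the real field.

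An arbitrary set $T'$ behaves somewhat like an uninterpreted unary predicate, and Halpern~\cite{Hal91} showed that such a predicate makes Presburger arithmetic $\Pi^1_1$-complete. One may therefore expect long patterns to be hard. Locating the boundaries is more delicate, because $T'$ must contain any prescribed countable set, and every modality also ranges over those unwanted elements. The boundaries differ from those of the classical decision problem~\cite{BGG97}. There, satisfiability of relational sentences is decidable for the prefix $\forall\exists$, and is as hard for $\forall^3\exists$ as for all of first-order logic. Here the pattern corresponding to $\forall\exists$ is undecidable, and those corresponding to $\forall^k\exists$ never reach the top level.

Section~\ref{sec:background} collects the facts we use. Sections~\ref{sec:syntax} and~\ref{sec:semantics} give the syntax and semantics of our fragment. Section~\ref{sec:pathwise} presents the classification, and Section~\ref{sec:distribution} treats probabilities. Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

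\section{Background}\label{sec:background}

\subsection{Real Closed Fields}

A relation on $\R$ is \emph{semialgebraic} if it is first-order definable in the ordered field $\R$ with real parameters. We call it \emph{definable} if no parameters are needed. A \emph{small field} is a countable real closed subfield of $\R$. Every countable set of reals lies in a small field. We write $\Np=\{1,2,\dots\}$.

We use the following standard facts~\cite{BCR98}. Quantifiers can be eliminated effectively. A finite set that is defined with parameters from a real closed subfield $K$ lies in $K$, so definable functions map $K$ into $K$. A semialgebraic subset of $\R$ is finite or contains an interval. Every semialgebraic set is a finite union of connected real-analytic submanifolds.

We also use Robinson's theorem~\cite{Rob59}: the theory of real closed fields with a predicate for a proper dense real closed subfield is complete, and hence decidable. Thus all pairs $(\R,K)$, with $K$ a small field, have the same decidable theory.

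\subsection{The Analytical Hierarchy}

A set of integers is $\Pi^1_1$ if it can be defined by universal quantifiers over reals, or sequences of reals, followed by an arithmetical condition. It is $\Sigma^1_2$ if existential such quantifiers may precede these. The complements are the $\Sigma^1_1$ and $\Pi^1_2$ sets. Completeness refers to computable many-one reductions. A real $p$ is \emph{left-$\Sigma^1_2$} if $\{q\in\Q\mid q<p\}$ is $\Sigma^1_2$.

We need two normal forms~\cite{Mos09}. There is a uniformly computable sequence of nonempty trees $R_e\subseteq\N^{<\N}$ such that $\{e\mid R_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. For every $\Pi^1_2$ set $X$ there is a computable relation $R$ with
\begin{equation}\label{eq:nf}
N\in X\iff\forall\alpha\in\{0,1\}^\N\ \exists\gamma\in\N^\N\ \forall k\ R(N,\alpha|k,\gamma|k).
\end{equation}

\section{Syntax}\label{sec:syntax}

A \emph{clock} is the program
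\[
\clk(t)\ \equiv\ t:=0;\ t'=1\ \&\ 0\geq0,
\]
where $t'=1$ abbreviates the stochastic differential equation with drift $1$ and diffusion $0$. A \emph{clock formula} has the form
\[
M_1\cdots M_m\,\bigl(\lnot\mathrm{def}(\mathbf x)\vee H(\mathbf x,t_1,\dots,t_m)\bigr).
\]
Each $M_i$ is $\ang{\clk(t_i)}$ or $[\clk(t_i)]$. The clock variables $t_i$ and the \emph{parameters} $\mathbf x=(x_1,\dots,x_d)$ are all distinct, and $H$ is a Boolean combination of polynomial inequalities with rational coefficients. Variables may be undefined in~\cite{RKN21}, so we include the guard $\mathrm{def}(\mathbf x)\equiv\bigwedge_i\mathrm{sure}(x_i\geq x_i)$. It is true if all parameters have real values, and false otherwise.

The \emph{pattern} of a clock formula is the word over $\{\Dm,\Bx\}$ that lists the kinds of $M_1,\dots,M_m$. A pattern \emph{contains} another if the latter is a subsequence of it, not necessarily a contiguous one.

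\section{Semantics}\label{sec:semantics}

\subsection{Definitions}

On clock formulas, the semantics of~\cite{RKN21} is two-valued and does not depend on the sample point.\footnote{Conjunction is the minimum of truth values, as in \cite[Section~2.1]{RKN21}. It makes no difference below whether the set $\R^+$ of possible stop times includes $0$.} Let $T\subseteq\R^+$ be a nonempty set of stop times. If a parameter is undefined, the formula is true. Otherwise its truth value at $\mathbf x\in\R^d$ \emph{under $T$} is obtained by reading $\ang{\clk(t)}$ as $\exists t\in T$ and $[\clk(t)]$ as $\forall t\in T$.

\begin{definition}[Validity]
A clock formula is \emph{pathwise valid}~\cite{RKN21} if there is a countable $T\subseteq\R^+$ such that the formula is true at every $\mathbf x$ under every countable $T'$ with $T\subseteq T'\subseteq\R^+$. It is \emph{valid in real time} if it is true at every $\mathbf x$ under $\R^+$. We write $\Valid(\pi)$ for the set of pathwise valid clock formulas with pattern $\pi$.
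\end{definition}

Validity in real time is decidable by quantifier elimination. Pathwise validity implies it: if a formula fails at $\mathbf x$ under $\R^+$, we can close any countable $T$ under Skolem functions for its negation. The converse fails for one diamond with $H\equiv(t=x^2+1)$.

\subsection{Cofinal Formulas}

It is convenient to negate and to work on the whole line. A \emph{prenex formula} is an expression $\eta(\mathbf x)\equiv Q_1t_1\cdots Q_mt_m\,\chi(\mathbf x,\mathbf t)$ with $\chi$ a definable relation. For $S\subseteq\R$, we write $S\vDash\eta(\mathbf x)$ if $\eta$ holds when the displayed quantifiers range over $S$. The parameters need not lie in $S$. The prefix \emph{dual} to a pattern has $\forall$ in place of $\Dm$ and $\exists$ in place of $\Bx$.

\begin{definition}[Cofinality]
A prenex formula $\eta$ is \emph{cofinal} if for every countable $K\subseteq\R$ there are a countable $S\supseteq K$ and $\mathbf x\in\R^d$ with $S\vDash\eta(\mathbf x)$.
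\end{definition}

It suffices to check this for small fields $K$.

\begin{lemma}[Translation]\label{lem:translation}
\begin{enumerate}
\item[(a)] From a clock formula $\phi$ one can compute a prenex formula with the dual prefix that is cofinal exactly when $\phi$ is not pathwise valid.
\item[(b)] Let $h(t)=t-1/t$. From a prenex formula $\eta$ one can compute a clock formula $\phi_\eta$ with the dual pattern such that, whenever $T$ has a positive element,
\[
\phi_\eta\text{ is false at }\mathbf x\text{ under }T\iff h(T\setminus\{0\})\vDash\eta(\mathbf x).
\]
Hence $\phi_\eta$ is pathwise valid exactly when $\eta$ is not cofinal. It is valid in real time exactly when $\R\vDash\eta(\mathbf x)$ holds for no $\mathbf x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over a nonempty domain, quantifiers can be relativized to a definable set without changing the prefix, by moving the guards into the matrix. For (a), negate $\phi$ and relativize to $\R^+$. For (b), substitute $h(t_i)$ for $t_i$, relativize to $(0,\infty)$, negate, and eliminate quantifiers in the matrix. The last two claims hold because $h$ is a bijection from $(0,\infty)$ onto $\R$.\qed
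\end{proof}

\section{Pathwise Reasoning}\label{sec:pathwise}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\pi$ be a pattern.
\begin{enumerate}
\item If $\pi$ does not contain $\Dm\Bx$, then $\Valid(\pi)$ is decidable.
\item If $\pi$ contains $\Dm\Bx$, but neither $\Dm\Bx\Dm$ nor $\Dm\Dm\Bx\Bx$, then $\Valid(\pi)$ is $\Pi^1_1$-complete.
\item If $\pi$ contains $\Dm\Bx\Dm$ or $\Dm\Dm\Bx\Bx$, then $\Valid(\pi)$ is $\Sigma^1_2$-complete.
\end{enumerate}
The reductions in cases 2 and 3 produce only formulas that are valid in real time.
\end{theorem}

We derive the theorem from Lemmas~\ref{lem:covers}--\ref{lem:tags}, which are proven in Appendix~\ref{sec:proofs}.

\subsection{Upper Bounds}

For the easier patterns, validity is a covering property. Let $\rho_n(\mathbf x,\mathbf c)$, $n\in\N$, be definable relations, where $\mathbf x\in\R^d$ and the length of $\mathbf c$ may depend on $n$. The \emph{members} of this sequence are the sets $\{\mathbf x\mid\rho_n(\mathbf x,\mathbf c)\}$, for all $n$ and all real tuples $\mathbf c$. The sequence \emph{has a countable subcover} if countably many members cover $\R^d$.

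\begin{lemma}[Countable Subcovers]\label{lem:covers}
Having a countable subcover is decidable for a single relation. For a computable sequence of relations, it is a $\Pi^1_1$ property of an index of the sequence.
\end{lemma}

Now consider a formula $\exists\mathbf y\,\forall t_1\cdots t_k\,\exists s_1\cdots s_l\ \chi(\mathbf x,\mathbf y,\mathbf t,\mathbf s)$ with $k,l\geq1$. Fix $\mathbf x,\mathbf y$ and put $Z(\mathbf t)=\{\mathbf s\in\R^l\mid\chi(\mathbf x,\mathbf y,\mathbf t,\mathbf s)\}$. Say that $E'$ \emph{answers} $E$ if $Z(\mathbf t)$ meets $(E')^l$ for every $\mathbf t\in E^k$. A finite set $E$ is \emph{$m$-extendable} if there are finite sets $E=E_0\subseteq\dots\subseteq E_m\subseteq\R$ in which each $E_{i+1}$ answers $E_i$.

\begin{lemma}[Finite Obstructions]\label{lem:finite}
Suppose $k=1$ or $l=1$, and let $K\supseteq\Q$ be a countable set of reals. Some countable $S\supseteq K$ answers itself if and only if every finite subset of $K$ is $m$-extendable for every $m$.
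\end{lemma}

\subsection{Lower Bounds}

A formula with prefix $\forall\exists$ can force $S$ to contain an orbit of a one-dimensional map. We make this orbit read the digits of a parameter and check that they form a branch of a tree.

\begin{lemma}[One Diamond and One Box]\label{lem:AE}
From $e$ one can compute a prenex formula with prefix $\forall\exists$ that is cofinal exactly when $R_e$ has an infinite branch. It is false in $\R$ for all parameter values.
\end{lemma}

For the top level we need orbits that involve choices of integers. Given a partial function $f$ from $(-1,0)\times[1,\infty)$ to $(-1,0)$, let $G$ be the set of $t_0\in(-1,0)$ that begin an infinite sequence $t_{i+1}=f(t_i,n_i)$ with all $n_i\in\Np$. Put $G^+=G\cup\Np$.

\begin{lemma}[Integer Choices]\label{lem:choices}
For every $\Pi^1_2$ set $X\subseteq\Np$ there are a definable such $f$ and a definable $\iota:[1,\infty)\to(-1,0)$ with the following property. For $N\in\Np$ and $I_N=\iota([N,N+1))$, we have $N\in X$ if and only if $I_N\subseteq G$.
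\end{lemma}

Fix a definable $f$ and a definable $I\subseteq(-1,0)$. We express $I\subseteq G$ by cofinality in two ways. The first stores information in the reals that are missing from $S$. Let $\eta_I(z)$ be the formula $\forall t\,\exists s\,\forall r$ followed by the disjunction of
\begin{enumerate}
\item[(E1)] $t\leq-1\ \vee\ (t\notin I\wedge s=t+z)$,
\item[(E2)] $t=1\ \vee\ (t>1\wedge s=t-1\wedge r\neq s+z)$,
\item[(E3)] $(t,s)\in\operatorname{dom}f\ \wedge\ r\neq s+z\ \wedge\ r\neq f(t,s)+z$.
\end{enumerate}
Given $S$ and $z$, call $t\in S$ \emph{marked} if $t>-1$ and either $t\in I$ or $t+z\notin S$.

\begin{lemma}[Marks]\label{lem:marks}
Let $K$ be a small field.
\begin{enumerate}
\item[(a)] If $S\supseteq K$ and $S\vDash\eta_I(z)$, then every marked $t\geq0$ is in $\Np$, and every marked $t\in K\cap(-1,0)$ is in $G$.
\item[(b)] If $I\subseteq G$, there are $z$ and a countable $S\supseteq K$ such that $S\vDash\eta_I(z)$, all elements of $S\setminus K$ are positive, and $t+z\notin S$ for all $t\in K\cap G^+$.
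\end{enumerate}
In particular, $\eta_I$ is cofinal exactly when $I\subseteq G$. If $I\neq\emptyset$, then $\eta_I(z)$ is false in $\R$ for all $z$.
\end{lemma}

The second way stores information in pairs of elements of $S$.

\begin{lemma}[Tags]\label{lem:tags}
From definitions of $f$ and $I$ one can compute a prenex formula $\zeta_I$ with prefix $\forall\forall\exists\exists$ that is cofinal exactly when $I\subseteq G$. It is false in $\R$ for all parameter values.
\end{lemma}

\subsection{The Classification}

\begin{proof}[Theorem~\ref{thm:main}]
We use Lemma~\ref{lem:translation} throughout. The relation $S\vDash\eta(\mathbf x)$ is arithmetical in $\mathbf x$ and an enumeration of $S$. So cofinality is $\Pi^1_2$, and $\Valid(\pi)$ is always $\Sigma^1_2$.

In case 1 the dual formula is $\exists\mathbf y\,\forall t_1\cdots t_k\,\chi$. If it holds in some $S\supseteq K$ with witnesses $\mathbf y$, it holds in $K\cup\{\mathbf y\}$, where $\{\mathbf y\}$ is the set of entries of $\mathbf y$. Let $\rho(\mathbf x,\mathbf y,c_1,\dots,c_k)$ say that some $\mathbf t$ with entries in $\{\mathbf c\}\cup\{\mathbf y\}$ falsifies $\chi$. Cofinality fails exactly when there is a small field $K$ such that every $(\mathbf x,\mathbf y)$ satisfies $\rho$ with some $\mathbf c\in K^k$. This says that $\rho$ has a countable subcover of the space of pairs $(\mathbf x,\mathbf y)$, which is decidable by Lemma~\ref{lem:covers}.

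In case 2, avoiding $\Dm\Bx\Dm$ and containing $\Dm\Bx$ means that $\pi=\Bx^j\Dm^k\Bx^l$ with $k,l\geq1$. Avoiding $\Dm\Dm\Bx\Bx$ then gives $k=1$ or $l=1$. Let $\rho_{n,m}(\mathbf x,\mathbf y,c_1,\dots,c_n)$ say that $\{\mathbf c\}\cup\{\mathbf y\}$ is not $m$-extendable. In the definition of extendability we may require $|E_{i+1}|\leq|E_i|+l|E_i|^k$, so these relations are definable, computably in $n$ and $m$. By Lemma~\ref{lem:finite} applied to $K\cup\{\mathbf y\}$, cofinality fails exactly when they have a countable subcover. This is $\Pi^1_1$ by Lemma~\ref{lem:covers}.

For hardness, vacuous modalities can be inserted, so three patterns suffice. Lemma~\ref{lem:AE} handles $\Dm\Bx$. Apply Lemma~\ref{lem:choices} to a $\Pi^1_2$-complete set $X$. By Lemmas~\ref{lem:marks} and~\ref{lem:tags}, both $N\mapsto\eta_{I_N}$ and $N\mapsto\zeta_{I_N}$ reduce $X$ to cofinality. This handles $\Dm\Bx\Dm$ and $\Dm\Dm\Bx\Bx$. All these prenex formulas are false in $\R$, so their translations are valid in real time.\qed
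\end{proof}

\begin{corollary}
No calculus with a recursively enumerable set of theorems is sound and complete for pathwise validity of clock formulas with pattern $\Dm\Bx$. No calculus with a $\Pi^1_1$ set of theorems is sound and complete for the pattern $\Dm\Bx\Dm$, or for the pattern $\Dm\Dm\Bx\Bx$.
\end{corollary}

The second statement covers calculi with computable $\omega$-rules and an oracle for true first-order arithmetic. The cause of this complexity is that \emph{all} countable supersets are admitted, as the following consequence of Robinson's theorem shows.

\begin{proposition}\label{prop:fields}
Whether a clock formula is true at every $\mathbf x$ under $K\cap\R^+$ does not depend on the small field $K$, and is decidable.
\end{proposition}

\begin{proof}
The condition is a first-order sentence about the pair $(\R,K)$.\qed
\end{proof}

\section{Reasoning in Distribution}\label{sec:distribution}

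A \emph{state} is a random valuation that almost surely is not one of the two failure values of~\cite{RKN21}. The statement $P(\phi)\geq q$ is \emph{valid} if there is a countable $T$ such that $\phi$ is true with probability at least $q$, in every state and under every countable $T'\supseteq T$. Since states may be constant, for a clock formula $\phi$ and $0<q\leq1$ this is just pathwise validity. So Theorem~\ref{thm:main} also classifies these statements.

To obtain intermediate probabilities, we use the assignment $u:=*$. It draws $u$ uniformly from $[0,1]$, and we take this fresh sample to be independent of the state. A \emph{sampled clock formula} is a formula $\phi\equiv\ang{u:=*}\psi$, where $\psi$ is a clock formula of any pattern with $u$ among its parameters. Its best valid bound is
\[
\mathrm{lb}(\phi)=\sup\{q\in\Q\mid P(\phi)\geq q\text{ is valid}\}.
\]
This can exceed the probability in real time. For one box with $H\equiv(t\neq u)$, the bound is $1$ and the real-time probability is $0$. It can also be smaller, and need not be computable.

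\begin{theorem}[Best Valid Bounds]\label{thm:prob}
The numbers $\mathrm{lb}(\phi)$, for sampled clock formulas $\phi$, are exactly the left-$\Sigma^1_2$ reals in $[0,1]$. Each of them is attained by a formula $\ang{u:=*}\psi$ with $\psi$ valid in real time.
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\section{Conclusion}\label{sec:conclusion}

We have classified pathwise validity of clock formulas by their pattern of modalities, and identified the optimal probability bounds of sampled clock formulas. Quantifying over all large countable sets of stop times turns a decidable part of real arithmetic into a $\Sigma^1_2$-complete problem. For an implementation, Proposition~\ref{prop:fields} suggests admitting only those sets of stop times that come from real closed fields. Any two such sets lie in a third, which is the property used in~\cite{RKN21} to justify rules with two premises.

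\subsection{Future Work}

Our lower bounds use nonlinear postconditions and free parameters. We have not classified the patterns for linear postconditions or for formulas without parameters. We also leave open the complexity of full sDL, where definite descriptions bring in further quantification over the reals.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Lemma~\ref{lem:covers}]
A single relation $\rho$ has a countable subcover exactly when, for some small field $K$, every $\mathbf x$ satisfies $\rho(\mathbf x,\mathbf c)$ with some $\mathbf c$ from $K$. This is decidable by Robinson's theorem.

For sequences, we combine the usual Baire category argument for covers (compare~\cite{Sol94}) with a passage to the Zariski closure. A \emph{ball} is an open ball with rational center and radius. We claim that there is no countable subcover if and only if there are an algebraic set $V\subseteq\R^d$ and points $\mathbf a_0,\mathbf a_1,\ldots\in V$, not necessarily distinct, such that:
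\begin{enumerate}
\item[(i)] for every ball $U$ containing some $\mathbf a_i$, each real polynomial that vanishes at all $\mathbf a_j\in U$ vanishes on $V$;
\item[(ii)] for every member $Y$, no $\mathbf a_i$ is an interior point of $Y\cap V$ relative to $V$.
\end{enumerate}
Here and below, topological terms are Euclidean unless we say otherwise.

Suppose there is no countable subcover. Let $O$ be the union of the balls that can be covered by countably many members. Then $O$ can be so covered, and $F=\R^d\setminus O$ is nonempty. If a ball $U$ meets $F$, then $U\cap F$ lies in no member, since otherwise $U\subseteq O$. As the Zariski topology is Noetherian, we can choose an open set $U_0$ meeting $F$ for which the Zariski closure $V$ of $U_0\cap F$ is minimal. Let $(\mathbf a_i)$ be a dense sequence in $U_0\cap F$. If $U$ contains some $\mathbf a_i$, the points $\mathbf a_j\in U$ are dense in $U\cap U_0\cap F$, whose Zariski closure is $V$ by minimality. This gives (i). If (ii) failed, some ball $U\subseteq U_0$ containing $\mathbf a_i$ would satisfy $U\cap F\subseteq U\cap V\subseteq Y$, which we have excluded.

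Conversely, assume (i) and (ii), and let $F\subseteq V$ be the closure of $\{\mathbf a_i\mid i\in\N\}$. Let $Y$ be a member, described by sign conditions on polynomials $g_1,\dots,g_r$. By (ii), $F$ misses the relative interior of $Y\cap V$. So every point of $Y\cap F$ is a zero of some $g_j$ that does not vanish identically on $V$. Otherwise all the signs would be constant on a neighborhood of that point in $V$. By (i), the zero set of such a $g_j$ is nowhere dense in $F$. Hence $Y\cap F$ is nowhere dense in $F$. By Baire's theorem, countably many members cannot cover $F$. This proves the claim.

It remains to count quantifiers. The set $V$ is the zero set of one real polynomial $g$. For fixed $i$ and $n$, condition (ii) for all members given by $\rho_n$ is a definable condition on $\mathbf a_i$ and the coefficients of $g$. A decreasing chain of finite-dimensional vector spaces stabilizes, so (i) is equivalent to the following. For each ball $U$ containing some $\mathbf a_i$ and each $D$, there is an $m$ such that every polynomial of degree at most $D$ that vanishes on $\{\mathbf a_0,\dots,\mathbf a_m\}\cap U$ vanishes on $V$. For fixed $U,D,m$ this is again a definable condition. By effective quantifier elimination, (i) and (ii) are arithmetical in $g$ and $(\mathbf a_i)$. So having no countable subcover is $\Sigma^1_1$.\qed
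\end{proof}

\begin{proof}[Lemma~\ref{lem:finite}]
If $S\supseteq K$ answers itself, the required chains can be chosen inside $S$. For the converse, assume that every finite subset of $K$ is $m$-extendable for every $m$.

\paragraph{The case $l=1$.}
Let $L$ be a small field containing $K$, $\mathbf x$ and $\mathbf y$. For $\mathbf t\in L^k$, either $Z(\mathbf t)$ contains an interval and so meets $K$, or it is a finite subset of $L$. It is therefore enough to find $S\subseteq L$ satisfying these constraints:
\begin{itemize}
\item $c\in S$, for each $c\in K$;
\item $\mathbf t\in S^k\Rightarrow Z(\mathbf t)\cap S\neq\emptyset$, for each $\mathbf t\in L^k$ with $Z(\mathbf t)$ finite.
\end{itemize}
Each constraint mentions finitely many elements of $L$. Let $D\subseteq L$ be finite, and take a chain showing that $D\cap K$ is $(|D|+1)$-extendable. For some $i$ we have $E_i\cap D=E_{i+1}\cap D$. This set satisfies every constraint that mentions only elements of $D$. Propositional compactness gives $S$.

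\paragraph{The case $k=1$.}
Put $A_0=\R$ and $A_{m+1}=\{t\mid Z(t)\cap A_m^l\neq\emptyset\}$. These sets are semialgebraic and decreasing. If $\{t\}$ is $m$-extendable, then $t\in A_m$. So $A_m\supseteq K\supseteq\Q$, and $A_m$ is cofinite. Thus $A=\bigcap_mA_m$ contains $K$ and has countable complement.

Let $t\in A$, and suppose that $Z(t)$ misses $A^l$. Then $Z(t)$ is covered by the countably many hyperplanes $s_i=c$ with $c\notin A$. Write $Z(t)$ as a finite union of connected analytic manifolds. On each manifold, one of the hyperplanes has nonempty interior by Baire's theorem, and then contains the whole manifold by analyticity. So finitely many of the hyperplanes cover $Z(t)$. Hence $Z(t)$ misses $A_m^l$ for some $m$, contradicting $t\in A_{m+1}$. Thus $A$ answers itself. Closing $K$ under a choice of witnesses in $A$ gives $S$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:AE}]
We begin with the classical reduction from ill-founded trees to uncountable closed sets. Take the binary tree of all prefixes of the words
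\[
0^{n_0}1\varepsilon_0\ \cdots\ 0^{n_{k-1}}1\varepsilon_{k-1}\ 0^n,
\qquad (n_0,\dots,n_{k-1})\in R_e,\quad \varepsilon_i\in\{0,1\},\quad n\in\N.
\]
If $R_e$ has an infinite branch, this tree has uncountably many. If not, all its infinite branches are eventually $0$. Substitute $01$ for $0$ and $10$ for $1$, and close under prefixes. The resulting tree $B$ is computable uniformly in $e$ and has no eventually constant infinite branch. It has uncountably many infinite branches exactly when $R_e$ has one.

For a finite or infinite binary word $w$, let $\hat w$ be $w$ with every $1$ replaced by $2$. Let $C$ be the set of reals with base~$9$ expansion $0.\hat\beta$, where $\beta$ is an infinite branch of $B$.

\paragraph{Register programs.}
We use finite flowcharts with one real register $r$ and a read-only real $b$. An instruction either branches on a definable condition on $(r,b)$, or assigns $r:=g(r)$. Here $g:\R\to\R$ is definable, has finite fibers, and does not involve $b$. Where an expression below is undefined, we let $g$ be the identity. There is a special location \textsf{halt}, at which the program stops if $r=0$ and otherwise idles forever. So exactly one configuration has no successor. We construct a program whose run is infinite exactly when $b\in C$.

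\paragraph{Counters.}
Suppose that $r=Y\in\Np$, and fix a modulus $p\geq2$. Assign $r:=r+1/(r+1)$, and subtract $p$ while $r>p$. Now $r=i+1/(Y+1)$ with $i=Y\bmod p$. Finitely many tests find $i$, and $r:=1/(r-i)-1$ restores $Y$. Keeping a copy in the fractional part in this way follows the simulation of counter machines by one-dimensional maps in~\cite{KPS08}.

Fix a number of counters $c_0,\dots,c_k$ large enough that counter programs can compute any computable function of $c_0,c_1$ while preserving these two~\cite{Min67}. Fix distinct primes $p_0=2,p_1,\dots,p_k$, all different from $3$. We store the counters as
\[
Y=UW,\qquad W=\prod_ip_i^{c_i+1},
\]
where $U\in\Np$ is coprime to $J=3p_0\cdots p_k$. Increments and decrements multiply and divide by $p_i$, and $c_i=0$ exactly when $p_i^2\nmid Y$. So we can run any counter program.

We can also test whether $Y\equiv1\pmod{3^{c_1}}$, when $c_2=0$. Assign $r:=r(r-1)$. Since $Y-1$ is coprime to every $p_i$, the exponents of the $p_i$ are unchanged. Since $3\nmid Y$, the exponent of $3$ in the register is its exponent in $Y-1$. Treat this exponent as one more counter, compare it with $c_1$ using $c_2$ as scratch space, and restore all three. Finally $r:=(1+\sqrt{1+4r})/2$ restores $Y$.

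\paragraph{Reading the register.}
Call $M\in\Np$ \emph{readable} if its base~$9$ numeral begins with $8$ and has no other $8$. We claim that a program can branch on any computable finite-valued function of a readable register value $M$, and leave $M$ in the register.

Assign $r:=(Jr+1)p_0\cdots p_k$, so that $U=JM+1$ and all counters are zero. For $n=2,3,\dots$ proceed as follows, with $c_1=n$ and $c_2=\dots=c_k=0$. Increment $c_0$ until $Y\equiv1\pmod{3^n}$. This happens because $2$ is a primitive root modulo $3^n$. The counter program can compute the value that $W$ has at this moment from $c_0$ and $n$. From $(JM+1)W\equiv1\pmod{3^n}$ it obtains $M\bmod3^{n-1}$, because $W$ and $J/3$ are coprime to $3$. This gives the last $\lfloor(n-1)/2\rfloor$ digits of $M$ in base~$9$.

Once these digits include an $8$, the counter program knows $M$. It computes the function, keeps the result in the finite control, and clears all counters. Undoing the first assignment restores $M$.

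\paragraph{The main loop.}
For a binary word $w$, let $j=j(w)$ be the number with binary numeral $1w$. All other numerals are in base~$9$, and $0^j$ denotes $j$ zeros. The round for $w$ begins with $r=9^j$. The program starts with $r=9$, which is the round for the empty word. A round has four steps.
\begin{enumerate}
\item Assign $r:=8r$, giving the numeral $8\,0^j$. Read it. If $w\notin B$, subtract $1$ until $r=0$ and go to \textsf{halt}.
\item Append digits, by assignments $r:=9r+d$, until the numeral is
\[
8\,0^j\,1\,\hat w\,1\,0^{j-1}\,1.
\]
Every intermediate value is readable, and its first block of zeros determines $j$ and $w$. So reading it tells us the next digit, or that we have finished.
\item Divide by $9$ until $r<1$. Remove leading digits, by $r:=9r-d$ with $d=\lfloor9r\rfloor$ found by tests, up to and including the first $1$. The register now holds $q_w=0.\hat w\,1\,0^{j-1}\,1$. Keep in the finite control the bit $\varepsilon$ that is $1$ if $b>r$ and $0$ otherwise.
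\item Remove digits up to and including the next $1$, leaving $r=9^{-j}$. Assign $r:=9^\varepsilon/r^2$. Since $2j+\varepsilon=j(w\varepsilon)$, this begins the round for $w\varepsilon$.
\end{enumerate}
If $b=0.\hat\beta\in C$, the bits $\varepsilon$ spell out $\beta$, so the run is infinite. Conversely, the bits of an infinite run form an infinite branch $\beta$ of $B$. Both bits occur infinitely often and $q_{\beta|n}\to0.\hat\beta$, so $b=0.\hat\beta\in C$.

\paragraph{The formula.}
Number the locations $1,2,\dots$, and code the configuration $(i,r)$ by the positive real $2i+r/(1+|r|)$. Let $e_0$ and $e_1$ be the codes of the initial and the stopping configuration. Both are rational. Let $\delta_b:\R\setminus\{e_1\}\to\R$ be the successor map on codes, extended by the identity on other reals. Its graph is definable, with $b$ as a further argument.

The parameter $b$ only selects among finitely many definable functions with finite fibers. Hence $\delta_b$ maps each real closed subfield into itself, whether or not that field contains $b$. It also maps transcendental numbers to transcendental numbers. Let $\eta(b,z)$ be
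\begin{multline*}
\forall t\,\exists s\ \Bigl(z>0\ \wedge\ t\neq b\ \wedge\ t\neq z+e_1\ \wedge{}\\
\bigl((t=0\wedge s=z+e_0)\vee(t\neq0\wedge s=z+\delta_b(t-z))\bigr)\Bigr).
\end{multline*}
It is false in $\R$ because of the conjunct $t\neq b$.

Suppose $S\supseteq C\cup\{0\}$ and $S\vDash\eta(b,z)$. Codes and $z$ are positive, so by induction $S$ contains $z+c$ for every code $c$ in the run with parameter $b$. As $z+e_1\notin S$, the run is infinite. Then $b\in C\subseteq S$, contradicting $t\neq b$. So if $C$ is countable, $\eta$ is not cofinal.

Suppose $C$ is uncountable, and let $K$ be a small field. Choose $b\in C\setminus K$, and $z>0$ transcendental over $K(b)$. Then $b$ and $z$ are algebraically independent over $K$, so $b$ is outside the real closure $L$ of $K(z)$ in $\R$. Let $S\subseteq L$ be the closure of $K$ under the partial map $t\mapsto s$ described by $\eta$. It remains to see that $z+e_1\notin S$. The orbit of $0$ follows the infinite run, and so avoids $z+e_1$. The orbit of $t\in K\setminus\{0\}$ consists of the points $z+\delta_b^n(t-z)$ until it reaches $0$, if it ever does. Since $t-z$ is transcendental, none of these points is $z+e_1$. Thus $S\vDash\eta(b,z)$, and $\eta$ is cofinal.\qed
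\end{proof}

\begin{proof}[Lemma~\ref{lem:choices}]
Take $R$ as in~\eqref{eq:nf}. We again use a flowchart with one real register. Now every step guesses some $n\in\Np$. It then either blocks or moves to a new location and register value, and the outcome is a definable function of $(r,n)$.

The register holds $r=Y+a$ with $Y\in\Np$ and $a\in[0,1)$. A step that blocks unless $n\leq r<n+1$ has access to $Y=n$ and $a=r-n$ separately. A step that blocks unless $p(n-1)\leq r<pn$ can test whether $p$ divides $Y$, by testing $r<p(n-1)+1$. So the exponents of finitely many fixed primes in $Y$ serve as counters, and other prime factors are ignored.

The fractional part serves as a stack of bits. Pushing $d$ is $a:=(a+d)/2$, and popping is $a:=2a-d$ with $d=\lfloor2a\rfloor$. A number $m$ is pushed as a zero followed by $m$ ones.

In each of these steps exactly one guess does not block. The only real choice occurs in the operation \emph{overwrite}, which sets $Y:=1$ and then assigns $r:=r-1+n$ for an arbitrary guess $n$. It preserves the stack and gives the counters arbitrary values.

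Start with $r=N+a$. Push a zero, and decrease $Y$ to $1$, pushing a one for each decrement. Pop this number into a counter. The program now knows $N$, and the stack is $a$ again. Let $\alpha$ be the sequence of the first, third, fifth, \dots\ bits of this stack. Round $k=0,1,\dots$ begins with $(N,\alpha|k,\gamma|k)$ in the counters and proceeds as follows.
\begin{enumerate}
\item Block if $R(N,\alpha|k,\gamma|k)$ fails.
\item Push a code of this triple, and overwrite. Clear all counters except the first, and call its value $\gamma(k)$.
\item Pop the code back into the counters. Pop two more bits, the first of which is $\alpha(k)$, and form $(N,\alpha|(k+1),\gamma|(k+1))$.
\end{enumerate}
Each round ends or blocks after finitely many steps, and $\gamma(k)$ can be any natural number. So there is an infinite run from $N+a$ exactly when $\exists\gamma\,\forall k\ R(N,\alpha|k,\gamma|k)$. Every $\alpha$ arises from some $a\in[0,1)$, by interleaving it with zeros. Hence $N\in X$ exactly when there is an infinite run from every $r\in[N,N+1)$.

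Finally, code configurations in $(-1,0)$ by definable injections of $\R$ into disjoint subintervals, one for each location. Let $f$ be the step function on codes, given by the same formulas for all real $n\geq1$. Let $\iota(r)$ be the code of the initial location with register value $r$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:marks}]
(a) A marked $t$ cannot use (E1). If $t\geq0$, it cannot use (E3) either. By (E2), then, $t=1$, or $t>1$ and $t-1$ is marked. Descending in this way gives $t\in\Np$.

If $t\in K\cap(-1,0)$ is marked, there is an $s\in S$ such that (E3) holds for all $r\in S$. So $s\geq1$ is marked, and therefore $s\in\Np$. Then $f(t,s)\in K\cap(-1,0)$ and $f(t,s)+z\notin S$, so $f(t,s)$ is marked. Repeating this step shows that $t\in G$.

(b) Choose $z>1$ outside $K$, and put
\[
S=K\cup\{c+mz\mid c\in K\setminus G^+,\ c>-1,\ m\in\Np\}.
\]
The added elements are positive. A real has at most one representation $c+mz$ with $c\in K$ and $m\in\N$, so $t+z\notin S$ for $t\in K\cap G^+$.

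The added elements and the elements of $K\setminus G^+$ lie outside $I$, and each has a witness for (E1). An element of $\Np$ has a witness for (E2). For $t\in K\cap G$, choose $s\in\Np$ with $f(t,s)\in G$. Then $s$ and $f(t,s)$ are in $K\cap G^+$, so (E3) holds for all $r\in S$.

If $I\subseteq G$, then (b) gives cofinality. Otherwise (a) shows that no $S$ works for a small field containing a point of $I\setminus G$. In $\R$, an element of $I$ would have to use (E3), which fails for $r=s+z$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:tags}]
We use parameters $y,z,v$, and write $\ad(t,\ell)=yt+z+\ell$. The \emph{label} of a pair $(t,t')$ is $\ell=t'-yt-z$, so that $t'=\ad(t,\ell)$. Let $\zeta_I(y,z,v)$ be $\forall t\,\forall t'\,\exists s\,\exists s'$ followed by the conjunction of these conditions:
\begin{enumerate}
\item[(Z1)] $0<y<1$, $z>1$, $v>0$ and $t'\neq yt+v$.
\item[(Z2)] If $\ell<0$ and $t\in I$, then $s=\ad(t,0)$.
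\item[(Z3)] If $\ell\geq0$, then $s=y\ell+v$ or one of the following holds:
\begin{enumerate}
\item[(a)] $\ell=0$ and $t=1$;
\item[(b)] $\ell=0$, $t>1$, $s=t-1$ and $s'=\ad(s,0)$;
\item[(c)] $\ell=0$, $-1<t<0$, $s\geq1$ and $s'=\ad(t,s)$;
\item[(d)] $(t,\ell)\in\operatorname{dom}f$, $s=\ad(\ell,0)$ and $s'=\ad(f(t,\ell),0)$.
\end{enumerate}
\end{enumerate}
The option $s=y\ell+v$ is an escape for pairs that carry no information. By (Z1), the formula is false in $\R$.

\paragraph{Cofinality implies $I\subseteq G$.}
Let $t_0\in I$, let $K$ be a small field containing $t_0$, and suppose that $S\supseteq K$ satisfies $\zeta_I(y,z,v)$. A pair whose label $\ell$ lies in $S$ cannot escape, since the pair $(\ell,y\ell+v)$ would violate (Z1).

Call $t\in S$ \emph{tagged} if $\ad(t,0)\in S$. The pair $(t_0,t_0)$ has label $(1-y)t_0-z<0$, so $t_0$ is tagged by (Z2). For tagged $t$, the pair $(t,\ad(t,0))$ has label $0\in S$, so it satisfies (a), (b) or (c). By descent, every tagged $t\geq0$ is in $\Np$.

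Let $t\in K\cap(-1,0)$ be tagged. By (c) there is an $n\in S$ with $n\geq1$ and $\ad(t,n)\in S$. The pair $(t,\ad(t,n))$ has label $n\in S$, so it satisfies (d). Thus $n$ is tagged, and $n\in\Np$. Then $f(t,n)\in K\cap(-1,0)$, and it is tagged by (d). Repeating this step gives $t_0\in G$.

\paragraph{$I\subseteq G$ implies cofinality.}
Let $K$ be a small field. Choose $y,z,v$ algebraically independent over $K$, with $0<y<1$, $z>1$ and $v>0$. For $g$ in the polynomial ring $K[y,z,v]\subseteq\R$, let $g^\circ$ be the result of substituting $0$ for $y$. For $t\in K\cap G$, choose $n(t)\in\Np$ with $f(t,n(t))\in G$. Define
\begin{align*}
\Lambda&=\{\ell\in K[y,z,v]\setminus K\mid\ell\geq0,\ \ell^\circ\in(K-z)\cup K\cup\{v-z\}\},\\
S_1&=\{\ad(t,0)\mid t\in K\cap G^+\}\cup\{\ad(t,n(t))\mid t\in K\cap G\},\\
S_2&=\{y\ell+v\mid\ell\in\Lambda\},\qquad S=K\cup S_1\cup S_2.
\end{align*}
The set $S$ is countable, and $S_1\cup S_2$ consists of positive reals. We have $g^\circ\in K$ for $g\in K$, $g^\circ\in K+z$ for $g\in S_1$, and $g^\circ=v$ for $g\in S_2$. It follows that $\Lambda\cap S=\emptyset$.

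Let $(t,t')\in S^2$ have label $\ell$. If $t'=yt+v$, then $(t')^\circ=v$. So $t'\in S_2$ and $t\in\Lambda$, which is impossible. This gives (Z1).

If $\ell<0$ and $t\in I$, then $t$ is negative, so $t\in K\cap G$ and $\ad(t,0)\in S$. This gives (Z2).

Now let $\ell\geq0$. We have $\ell^\circ=(t')^\circ-z\in(K-z)\cup K\cup\{v-z\}$. If $\ell\notin K$, then $\ell\in\Lambda$ and the pair escapes. If $\ell\in K$, then $(t')^\circ=z+\ell$, so $t'$ is one of the elements $\ad(t_1,\ell_1)$ listed in $S_1$. Substituting $0$ for $y$ gives $\ell_1=\ell$, and hence $t_1=t$. There are three cases:
\begin{itemize}
\item if $t\in\Np$ and $\ell=0$, use (a) or (b);
\item if $t\in K\cap G$ and $\ell=0$, use (c) with $s=n(t)$;
\item if $t\in K\cap G$ and $\ell=n(t)$, use (d).
\end{itemize}
In each case the witnesses lie in $K\cup S_1$. This gives (Z3).\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:prob}]
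Let $\phi\equiv\ang{u:=*}\psi$, and let $\mathbf x$ be the parameters of $\psi$ other than $u$. For countable $T$, let $\mu(T,\mathbf x)$ be the Lebesgue measure of the set of $u\in[0,1]$ at which $\psi$ is true under $T$. By independence and Fubini's theorem, $P(\phi)\geq q$ holds in all states exactly when $\mu(T,\mathbf x)\geq q$ for all real $\mathbf x$.

Fix an enumeration of $T$, and restrict the $i$-th modality to its first $n_i$ entries. The measure of the resulting subset of $[0,1]$ is a sum of boundedly many interval lengths. It is a definable function of $\mathbf x$ and those entries, computably in the $n_i$. By dominated convergence, $\mu(T,\mathbf x)$ is the iterated limit of these measures, taking the innermost modality first. So $\mu(T,\mathbf x)\geq q$ is arithmetical in $\mathbf x$ and the enumeration. Validity of $P(\phi)\geq q$ is therefore a $\Sigma^1_2$ property of $q$, and $\mathrm{lb}(\phi)$ is left-$\Sigma^1_2$.

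Conversely, let $p\in[0,1]$ be left-$\Sigma^1_2$. The polynomial $\pr(i,j)=(i+j)^2+i$ is injective on $\Np^2$, and the set
\[
X=\{\pr(i,j)\mid i,j\in\Np,\ i/j\geq p\}
\]
is $\Pi^1_2$. Apply Lemma~\ref{lem:choices} to $X$, and extend the notation $I_N$ to real $N\geq1$. Let $\xi(z,u)$ be a prenex form of
\begin{multline*}
\eta_\emptyset(z)\ \wedge\ \exists i\,\exists j\,\forall t\,\forall r\ \bigl(i\geq1\wedge j\geq1\wedge i<uj\wedge{}\\
r\neq i+z\wedge r\neq j+z\wedge(t\in I_{\pr(i,j)}\rightarrow r\neq t+z)\bigr).
\end{multline*}
Let $\psi=\phi_\xi$ be given by Lemma~\ref{lem:translation}(b). It is valid in real time, because the conjunct $r\neq i+z$ makes $\xi$ false in $\R$. Put $\phi\equiv\ang{u:=*}\psi$.

Choose a small field $K_0$ that contains a point of $I_N\setminus G$ for each $N\in\Np\setminus X$. Suppose $S\supseteq K_0$ and $S\vDash\xi(z,u)$, with witnesses $i,j$. Then $i$ and $j$ are marked, so they are positive integers by Lemma~\ref{lem:marks}(a). All points of $K_0\cap I_{\pr(i,j)}$ are marked, so they lie in $G$. By the choice of $K_0$ we get $\pr(i,j)\in X$, and hence $u>i/j\geq p$. So under every countable $T'\supseteq h^{-1}(K_0)$, the formula $\psi$ is true for all $z$ and all $u\leq p$. Thus $\mathrm{lb}(\phi)\geq p$.

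Finally, let $T$ be any countable set of stop times, and let $K$ be a small field containing $h(T\setminus\{0\})$. Take $S$ and $z$ from Lemma~\ref{lem:marks}(b), with $I=\emptyset$. Given $u>p$, choose $i,j\in\Np$ with $p\leq i/j<u$. Then $i+z$ and $j+z$ are not in $S$. Every $t\in S\cap I_{\pr(i,j)}$ is negative, so it lies in $K\cap G$, and $t+z\notin S$. Hence $S\vDash\xi(z,u)$ for all $u>p$. Under $T'=T\cup h^{-1}(S)$, in the constant state with this value of $z$, the probability of $\phi$ is at most $p$. Thus $\mathrm{lb}(\phi)=p$.\qed
\end{proof}

\end{document}
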